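# Tight Regret Bounds for Adaptive Game-Theoretic Golog against an Uncontrolled Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adaptive agent programming language AGTGolog, the domain theory states which situations share their transition probabilities, and the agent learns the probabilities from experience. The known convergence result gives no rate, and it relies on an opponent that explores. We determine how much an agent must lose when the opponent does not cooperate. Consider fully observable zero-sum programs with total reward in $[0,1]$ and at most $h$ chance moves per run. Suppose that there are $k$ unknown distributions over $d$ outcomes and $q$ unknown deterministic rewards. We prove that the minimax regret over $T$ runs, relative to the Nash value and in the worst case over programs, is

$$\Theta\Big(\min\Big\{T,\ q+\sqrt{k\,(d+\ln k)\,T\,\ln(2h)}\Big\}\Big),$$

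with absolute constants. Thus the logarithm of the horizon multiplies the number of runs, even for a single unknown probability. The lower bound uses programs in which each player makes one choice from a large finite set. The upper bound is independent of the numbers of states and actions. It is attained by an explicit learner, which is not claimed to be computationally efficient.

## 1 Introduction

A designer of an autonomous agent often knows the logical structure of a domain much better than its numerical data. The Golog family of languages is well suited to this situation. DTGolog [4] completes a partially specified program by decision-theoretic planning, and its extension GTGolog does so in the presence of an opponent. Finzi and Lukasiewicz [8] introduced AGTGolog, in which probabilities and rewards are learned. Its domain theory only provides partitions into state formulas on which these numbers are constant. Beck and Lakemeyer [3] developed this kind of state abstraction further for a single agent.

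The learning algorithm of [8] stores a value for each formula in a generated state partition, whose size is bounded there by a double exponential in the horizon. Its convergence theorem [8, Theorem 21] assumes that all subprograms are executed infinitely often. To this end, the algorithm also selects the opponent's moves by an exploration strategy. The intended application, however, is online play against an adversary, who has no reason to explore.

We ask how far the guarantee can be improved in this application. An agent cannot learn parts of a program that its opponent never lets it enter. It can still try to earn the Nash value in each run, and we call its total expected shortfall its *regret*.

**Example 1 (Logistics Domain)** The running example of [8] has stochastic actions for moving, picking up, and dropping, each of which succeeds or fails. If the success probability depends only on the action name, then there are $k=3$ unknown distributions with $d=2$ outcomes. This is so for any number of locations and objects, and for any horizon. Since longer runs also supply more observations, one may hope that the regret in such domains can be bounded independently of the horizon, once the total reward is normalized.

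We show that no such bound holds for all programs, and we find the bound that does. For fully observable zero-sum programs with total reward in $[0,1]$, our contributions are the following.

- We construct programs on which every learner has regret $\Omega(\min\{T,\sqrt{kdT\ln(2h)}\})$. The opponent makes the agent pay separately for each of about $\ln h$ digits of the unknown probabilities.
- We construct programs with two-outcome actions on which every learner has regret $\Omega(\min\{T,\sqrt{k\ln k\cdot T\ln(2h)}\})$. The two logarithms therefore multiply. For comparison, the minimax regret of a $k$-armed bandit is $\Theta(\sqrt{kT})$ for $T\ge k\ge2$ [2].
- We give a learner that matches the sum of these bounds up to an absolute constant, for all $k$, $d$, $h$, and $T$. Unknown rewards add at most $q$. No factor $\ln T$ or $\ln\ln h$ is lost.

The Nash value has served as a benchmark against arbitrary opponents at least since R-MAX [5]; see [16, 15] for recent tabular results. Distributions shared between states are a special case of linear mixture models. For games of this type, Chen, Zhou, and Gu [6] obtain bounds that are tight up to logarithmic factors when each step has bounded reward.

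With bounded total reward, a single agent can learn a tabular Markov decision process with no dependence on the horizon [13, 18]. Finer questions about tabular regret are studied in [17, 20]. For single-agent linear mixtures of dimension $D$, Zhou and Gu [19] prove the upper bound $\tilde O(D\sqrt T+D^2)$, which hides logarithms of the horizon, and the lower bound $\Omega(D\sqrt T)$. We know of no earlier result that determines the logarithmic factors for games with shared distributions.

Our proofs use several earlier ideas. The closest is the lower bound of Li, Wang, and Zhou [14] for linear contextual bandits, where a parameter is uncovered scale by scale and a factor $\sqrt{\ln T}$ results. Here, the scales arise from repeating an action within a run, and one fixed game must have a high value whichever scale is queried. We ensure this by letting the agent challenge a first false claim, as in refereed games [7]. The counting argument behind the factor $\ln k$ adapts the lower bound for subset selection in [11]. The learner combines reward-biased estimation [12] with confidence widths in the style of [2].

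Section 2 introduces the model. Section 3 constructs the hard programs, and Section 4 describes the learner. Section 5 combines the bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

We first define the games that arise from programs. We then define regret and recall some facts about distributions. Throughout, $k,h,T\ge1$, $d\ge2$, and $q\ge0$ are integers, and $[k]=\{1,\dots,k\}$.

### 2.1 Program Trees

There are two players, the *agent* and the *opponent*, and there are $k$ *dice*. Die $i$ has an unknown distribution $\theta_i$ over $[d]$, and all draws are independent. We write $\theta=(\theta_1,\dots,\theta_k)$.

A *program tree* is a finite rooted tree with two kinds of inner nodes.

- At a *choice node*, the players simultaneously select actions from finite sets, possibly singletons. The pair of actions determines the child.
- At a *chance node*, a specified die is drawn. Its outcome determines the child.

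Every path contains at most $h$ chance nodes. Each edge carries either a known reward or a specified one of $q$ unknown constants, which is observed when the edge is traversed. The *payoff* of a leaf is the sum of the rewards on its path, and it must lie in $[0,1]$. The agent maximizes the payoff, and the opponent minimizes it. Both know the tree and observe the current node.

A *policy* assigns a distribution over the player's actions to each choice node. The expected payoff under policies $\mu$ and $\nu$ is $V_\theta(\mu,\nu)$. The *Nash value* is $v(\theta)=\max_\mu\min_\nu V_\theta(\mu,\nu)$, and a maximizing $\mu$ is a *Nash policy*. Both are obtained by backward induction, and $v$ is continuous in $\theta$.

An AGTGolog program with a horizon and an initial state formula unfolds into such a tree, provided that the unfolding is finite and its total rewards lie in $[0,1]$. There is one die for each stochastic action and each cell in the product of its probability partitions. There is one unknown constant for each cell of a reward partition. A joint action with two independent stochastic parts gives two consecutive chance nodes. Hence $h$ is at most twice the horizon.

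### 2.2 Regret

The tree is played $T$ times. Before run $t$, a *learner* selects the agent's policy $\mu_t$, knowing the tree, $T$, and the earlier runs. The opponent selects $\nu_t$, knowing in addition $\theta$, all rewards, and $\mu_t$. The *regret* is

$$\mathbf E\sum_{t=1}^T\big(v(\theta)-V_\theta(\mu_t,\nu_t)\big).$$

The *minimax regret* of a tree is the infimum over learners of the supremum of the regret over $\theta$, rewards, and opponents. We denote its supremum over all program trees by $R(k,d,q,h,T)$.

It is convenient to give each die an infinite *tape* of independent outcomes. The tape is read in order, and neither player sees its unread entries.

### 2.3 Distances between Distributions

We use the Hellinger distance, given by $H(p,p')^2=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. Total variation distance, relative entropy, and chi-square divergence satisfy $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}\le\chi^2$.

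Let $\hat p$ be the empirical distribution of $m$ independent draws from a distribution $p$ over $[d]$. Agrawal [1] proves that

$$\mathbf E\exp\big(\gamma m\,\mathrm{KL}(\hat p\,\|\,p)\big)\le(1-\gamma)^{-(d-1)}\qquad\text{for all }0\le\gamma<1.\tag{1}$$

## 3 Hard Programs

In this section, we hide a sequence of symbols in each die and define a program in which the agent bets on them. We then describe two opponents that force many wrong bets.

### 3.1 Symbols and Bets

Let $1\le\ell\le d/2$. Let $\mathcal C\subseteq\{-1,1\}^\ell$ be a set of *symbols* such that $\langle a,a'\rangle\le\ell/2$ for all distinct $a,a'\in\mathcal C$. Let $0<\delta\le1/10$. Put $m_j=100^{2j}$, and let $J\ge1$ satisfy $m_{J-1}\le h$.

Die $i$ hides a symbol $\sigma_{ij}\in\mathcal C$ at each *depth* $j\in\{0,\dots,J-1\}$. Put

$$y_i=\delta\sum_{j=0}^{J-1}100^{-j}\sigma_{ij}\in\mathbf R^\ell.$$

The die yields the outcome $(l,b)\in[\ell]\times\{-1,1\}$ with probability $(1+b\,y_{il})/(2\ell)$. Any other outcomes have probability zero. Note that $|y_{il}|\le1/9$.

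A *bet* $(i,j,a)$ asserts that $\sigma_{ij}=a$. It is settled relative to *claims* $\sigma'_{i0},\dots,\sigma'_{i,j-1}\in\mathcal C$ about the preceding symbols. Die $i$ is drawn $m=m_j$ times. If the $r$-th outcome is $(l,b)$, then we put $Y_r=b\,a_l$. With $\iota$ denoting the imaginary unit, the payoff is

$$\frac12+\frac1{16}\operatorname{Im}\prod_{r=1}^{m}\Big(1+\iota\,\frac{Y_r-x}{\sqrt m}\Big),\qquad\text{where}\quad x=\frac\delta\ell\sum_{j'<j}100^{-j'}\langle a,\sigma'_{ij'}\rangle.\tag{2}$$

The next result says that a correct bet has almost the same advantage at every depth.

**Proposition 2** *The payoff (2) lies in $[0,1]$. If the claims about die $i$ at all depths below $j$ are true, then its expectation is*

$$\frac12+\frac\delta{16}\Big(\frac{\langle a,\sigma_{ij}\rangle}{\ell}+\eta\Big)\qquad\text{for some }|\eta|\le\frac1{50}.$$

**Example 3 (One Coin)** Let $k=\ell=1$ and $\mathcal C=\{-1,1\}$. The die is a coin with mean $\delta(\sigma_0+\sigma_1/100+\cdots)$. A bet at depth $j$ gains or loses about $\delta/16$, and its draws carry $O(\delta^2)$ information about $\sigma_j$. Informally, each digit takes $1/\delta^2$ runs to learn and costs regret $1/\delta$, up to constants. For $T=J/\delta^2$, the total is of order $\sqrt{JT}$.

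### 3.2 The Program

The *column* at depth $j$ is $(\sigma_{1j},\dots,\sigma_{kj})$. All columns belong to a set $\Sigma\subseteq\mathcal C^k$. We also fix a family of *menus* $W\subseteq[k]\times\mathcal C$. We require that, for each menu $W$ and each $(a_1,\dots,a_k)\in\Sigma$, some pair $(i,a_i)$ lies in $W$.

A run of the program *quiz* has three stages.

1. The opponent announces a depth $j$, a menu $W$, and claims $\sigma'_{ij'}$ for all $i\in[k]$ and $j'<j$.
2. The agent selects either a bet $(i,j,a)$ with $(i,a)\in W$ or a *challenge*. A challenge is a bet $(i,j',a)$ such that $i$ occurs in $W$, $j'<j$, and $a\in\mathcal C\setminus\{\sigma'_{ij'}\}$.
3. The bet is settled by (2).

In AGTGolog, this is the following procedure.

> **proc** *quiz*
> **choice**($\boldsymbol o$: $ask_1\mid\cdots\mid ask_N$);
> **choice**($\boldsymbol a$: $bet_1\mid\cdots\mid bet_{N'}$);
> **while** *drawsLeft* **do** (**if** *selected*(1) **then** $roll_1$ **else** … **else** $roll_k$);
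> *settle*
> **end**.

The actions $ask_n$ enumerate the announcements. The actions $bet_n$ enumerate the permitted bets, with repetitions if necessary. Fluents record the two choices and count the outcomes. Each $roll_i$ has the trivial probability partition $\{\top\}$, and only *settle* has a nonzero reward. The horizon $h+3$ suffices.

A bet $(i,j,a)$ is a *hit* if $a=\sigma_{ij}$, and a *miss* otherwise. Because of the challenges, an agent who knows the dice has a profitable hit even when the opponent lies. This gives the following bound.

**Proposition 4** *Consider a run of quiz in which all claims are true and the agent misses with probability $p$. Its contribution to the regret is at least $\frac{\delta}{16}\big(\frac p2-\frac1{25}\big)$.*

### 3.3 Two Opponents

We draw the $J$ columns independently and uniformly from $\Sigma$. The opponent plays $J$ *phases* of $\tau$ runs each, where $\tau$ is a positive multiple of $k$. In phase $j=0,\dots,J-1$, it announces depth $j$ and makes true claims. It remains to choose the symbols and the menus.

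The first opponent asks about one die at a time. Let $\ell=\lfloor d/2\rfloor$, let $\mathcal C$ be an inclusion-maximal set of symbols, and let $\Sigma=\mathcal C^k$. The menus are the sets $\{i\}\times\mathcal C$. In each phase, the opponent offers each menu $\tau/k$ times, in a fixed order.

**Proposition 5** *Suppose that $\delta^2\le kd/(600\tau)$. Against the first opponent, every learner has at least $\tau/4$ expected misses in each phase.*

The second opponent withdraws profitable bets once the agent has used them. Let $k\ge2^{18}$, $\ell=1$, $\mathcal C=\{-1,1\}$, and $u=\lfloor k/32\rfloor$. Let $\Sigma$ consist of the columns with exactly $u$ entries $+1$. The menus are

$$W_F=\{(i,+1)\mid i\in[k]\setminus F\}\qquad\text{with }|F|<u.$$

In phase $j$, let $S=\{i\mid\sigma_{ij}=+1\}$. Call a die *heavy* if it has been drawn more than $8\tau m_j/k$ times, counting the draws of all phases so far. At the start of each run, the opponent takes $F$ to be the set of heavy members of $S$. If all members of $S$ are heavy, it takes $F=\emptyset$ instead.

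To escape this opponent, the agent must find every member of $S$. This requirement produces the factor $\ln k$.

**Proposition 6** *Suppose that $k\ge2^{18}$ and $\delta^2\le k\ln k/(600\tau)$. Against the second opponent, every learner has at least $\tau/4$ expected misses in each phase.*

A suitable choice of $J$, $\tau$, and $\delta$ now yields the lower bound. The tree depends on all the parameters, including $T$.

**Theorem 7** *There is an absolute constant $c>0$ such that, for all $k,d,h,T$, some instance of quiz with known rewards has minimax regret at least*

$$c\min\Big\{T,\sqrt{k(d+\ln k)\,T\ln(2h)}\Big\}.$$

## 4 A Matching Learner

We now describe a learner that selects an optimistic model before each run. A confidence set that is valid at all sample sizes would introduce further logarithms. We therefore allow every model, but charge a penalty for leaving the confidence set. The penalty weakens while a die stays at the same sample size, so that a misleading sample cannot hold the learner back indefinitely.

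### 4.1 Levels and Penalties

A die that has been drawn $N$ times has *level* $s=\lfloor\log_2(N+1)\rfloor$. For $s\ge1$, let $\hat\theta_{is}$ be the empirical distribution of the first $2^s-1$ entries of tape $i$. Let $\hat\theta_{i0}$ be uniform. Define

$$w_s=\max\Big\{1,\frac{T}{k2^s}\Big\},\qquad\beta=4d+12\ln k,\qquad\beta_s=\beta+12\ln w_s.$$

Level $s$ is *low* if $w_s>1$, and *high* otherwise. The *excess* of a distribution $p$ for die $i$ at level $s$ is

$$X_{is}(p)=\big(2^sH(p,\hat\theta_{is})^2-\beta_s\big)_+,$$

where $z_+=\max\{z,0\}$.

### 4.2 The Algorithm

**Algorithm 1.** Before each run, perform the following steps.

1. For each die $i$, let $s_i$ be its level. Let $\alpha_i$ be the number of runs, including the present one, that have started with die $i$ at this level. Put $\lambda_i=w_{s_i}\sqrt{k/\alpha_i}$.
2. Give payoff $1$ to every leaf whose path contains an unknown reward that has not yet been observed. Let $v^+$ be the Nash value of the resulting tree.
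3. Select $\theta'$ that maximizes $v^+(\theta')-\sum_i\lambda_iX_{is_i}(\theta'_i)$.
4. Play a Nash policy for $\theta'$ in the tree of step 2.

The maximum in step 3 exists by continuity and compactness.

The analysis compares runs under two models. The next result is a variant of the subadditivity of the squared Hellinger distance [10, 9]. It allows us to treat some dice linearly and the others quadratically.

**Proposition 8** *Fix a program tree, two policies, two models $\theta,\theta'$, and a set $I\subseteq[k]$. Put $H_i=H(\theta_i,\theta'_i)$, and let $\bar c_i$ be the expected number of draws of die $i$ under $\theta$. The total variation distance between the two distributions of the final leaf is at most*

$$\sum_{i\in I}\bar c_iH_i+6\Big(\sum_{i\notin I}\bar c_iH_i^2\Big)^{1/2}.$$

The resulting guarantee also covers a new initial state formula in each run, as in the learning cycles of [8].

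**Theorem 9** *There is an absolute constant $C$ such that, on every program tree and against every opponent, Algorithm 1 has regret at most*

$$q+C\sqrt{k(d+\ln k)\,T\ln(2h)}.$$

*The same holds if the opponent presents a new program tree before each run, over the same dice and reward constants, and each run is compared with the Nash value of its own tree.*

## 5 Minimax Result

Theorems 7 and 9, together with a simple lower bound for unknown rewards, give the main result.

**Theorem 10** *For all $k,h,T\ge1$, $d\ge2$, and $q\ge0$, and with absolute constants,*

$$R(k,d,q,h,T)=\Theta\Big(\min\Big\{T,\ q+\sqrt{k(d+\ln k)\,T\ln(2h)}\Big\}\Big).$$

Thus, for $\varepsilon$ below an absolute constant, the number of runs needed to guarantee average regret $\varepsilon$ on all program trees is

$$\Theta\Big(\frac q\varepsilon+\frac{k(d+\ln k)\ln(2h)}{\varepsilon^2}\Big).$$

For one coin, known rewards, and $T=\lceil\ln^2h\rceil$, the regret is of order $\ln^{3/2}h$. This excludes every bound of the form $(\sqrt T+\ln h)\cdot\mathrm{polylog}(T)$.

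In [8], all rewards are unknown, and the payoff (2) would require many reward cells. The last result shows that two cells suffice unless $T$ is exponential in $h$.

**Corollary 11** *There is an absolute constant $c_0$ such that, if $k\ge2$ and $h\ge\log_2T+c_0$, then the lower bound of Theorem 7 holds, with a smaller absolute constant, for a program tree whose only rewards are $0$ and $1$.*

## 6 Conclusion

We have determined, up to absolute constants, the worst-case regret of fully observable zero-sum AGTGolog programs with total reward in $[0,1]$. For this criterion, the cooperation of the opponent is unnecessary, and the size of the generated state partition plays no role. The regret is governed by the partitions in the domain theory and by the logarithm of the horizon.

Our learner solves a global optimization problem before each run. It remains open whether the same regret can be achieved in time polynomial in the number of joint states. It would also be useful to identify syntactic classes of programs for which the factor $\ln(2h)$ disappears.

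## Appendix A: Proofs

**Proof of Proposition 2.** Since $|Y_r-x|\le2$, the product in (2) has modulus at most $(1+4/m)^{m/2}\le e^2<8$. Hence the payoff lies in $[0,1]$.

The $Y_r$ are independent with mean $\langle a,y_i\rangle/\ell$. So the product has expectation $(1+\iota z/m)^m$, where $z=\sqrt m\,(\langle a,y_i\rangle/\ell-x)$. If the claims are true, then

$$z=\delta\big(\langle a,\sigma_{ij}\rangle/\ell+\xi\big)\qquad\text{with }|\xi|\le1/99.$$

By the binomial theorem and $\delta\le1/10$,

$$\big|\operatorname{Im}(1+\iota z/m)^m-z\big|\le\sinh|z|-|z|\le|z|^3/5\le\delta/400.$$

Finally, $1/99+1/400<1/50$. □

**Proof of Proposition 4.** We first bound the Nash value. Consider any announcement, true or false, with depth $j$ and menu $W$. There is a die $i$ with $(i,\sigma_{ij})\in W$. If all claims about this die are true, then the agent may bet $(i,j,\sigma_{ij})$. Otherwise, let $j'$ be the least depth of a false claim about it. Then $(i,j',\sigma_{ij'})$ is a permitted challenge. In both cases, the bet is a hit and is settled relative to true claims. By Proposition 2,

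$$v(\theta)\ge\frac12+\frac\delta{16}\Big(1-\frac1{50}\Big).$$

If all claims are true, then Proposition 2 applies to every bet. The normalized inner product is $1$ for a hit and at most $1/2$ for a miss. The expected payoff is therefore at most $\frac12+\frac\delta{16}(1-\frac p2+\frac1{50})$. Subtracting gives the result. □

**Proof of Proposition 5.** Put $M=|\mathcal C|$. By maximality, every vector in $\{-1,1\}^\ell$ has inner product greater than $\ell/2$ with some symbol. By Hoeffding's inequality, one symbol accounts for at most a fraction $e^{-\ell/8}$ of the vectors. Hence $M\ge2$ and $\ln M\ge\ell/8\ge d/24$.

Fix a run of phase $j$ whose menu is $\{i\}\times\mathcal C$, and condition on all symbols except $\sigma_{ij}$. Until the end of phase $j$, the announcements do not depend on $\sigma_{ij}$. Moreover, die $i$ is drawn at most

$$\frac\tau k(m_0+\cdots+m_j)\le\frac{2\tau m_j}{k}$$

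times, since challenges are restricted to the die in the menu.

Let $P$ be the joint law of $\sigma_{ij}$, the first $2\tau m_j/k$ entries of tape $i$, the other tapes, and the learner's random seed. Define $Q$ in the same way, except that tape $i$ is generated with the zero vector in place of $\sigma_{ij}$. Let $y_i^0$ be the corresponding vector. For each value of $\sigma_{ij}$, the chi-square divergence of one draw is

$$\frac{\delta^2}{m_j}\cdot\frac1\ell\sum_l\frac1{1-(y_{il}^0)^2}\le\frac{2\delta^2}{m_j}.$$

Consequently,

$$\mathrm{KL}(P\|Q)\le4\tau\delta^2/k\le d/150<(\ln M)/6.$$

Challenges of true claims always miss. So the run is a hit exactly if the bet is $(i,j,\sigma_{ij})$. Under $Q$, the bet is independent of $\sigma_{ij}$, and this event has probability at most $1/M$.

Suppose that its probability under $P$ exceeds $3/4$. By data processing,

$$\mathrm{KL}(P\|Q)\ge\frac34\ln\frac{3M}4+\frac14\ln\frac{M}{4(M-1)}.$$

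The right side exceeds $0.13$ for $M=2$, and it exceeds $\frac34\ln M-0.57$ for $M\ge3$. In both cases it exceeds $(\ln M)/6$, a contradiction. Thus every run is a miss with probability at least $1/4$. □

**Proof of Proposition 6.** Fix a phase $j$, and condition on all other columns. Put $n=8\tau m_j/k$. Let $E$ be the event that all members of $S$ are heavy at the start of some run of this phase.

Suppose that $E$ does not occur. Every hit in the phase then makes $m_j$ draws of a member of $S$ that is not yet heavy. Each member thus receives at most $8\tau/k+1\le9\tau/k$ hits. In total, there are at most $9u\tau/k\le\tau/2$ hits. It therefore suffices to prove that $\Pr(E)\le1/2$.

We regard events as sets of tapes and random seeds. For any $S'\subseteq[k]$, let $P_{S'}$ be their law when column $j$ has its entries $+1$ exactly on $S'$. For $|S|=u$ and $i\notin S$, define $A(S,i)$ as the following event: when the opponent uses the set $S$, the event $E$ occurs, and die $i$ is not heavy at the start of the first run that witnesses $E$. We establish three facts about these events.

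(a) Until the end of phase $j$, there are at most $2\tau m_j$ draws. Hence at most $k/4$ dice are heavy, which is at most half of the dice outside $S$. Averaging uniformly over the pairs $(S,i)$ gives

$$\operatorname{avg}_{S,i}P_S(A(S,i))\ge\Pr(E)/2.$$

(b) The event $A(S,i)$ depends on tape $i$ only through its first $n$ entries. The laws $P_S$ and $P_{S\cup\{i\}}$ differ only on this tape, where the means of the two coins differ by $2\delta/\sqrt{m_j}$. One draw thus has chi-square divergence at most $5\delta^2/m_j$. By the Cauchy–Schwarz inequality,

$$P_S(A(S,i))^2\le(1+5\delta^2/m_j)^n\,P_{S\cup\{i\}}(A(S,i))\le\sqrt k\;P_{S\cup\{i\}}(A(S,i)).$$

The last step uses $5n\delta^2/m_j=40\tau\delta^2/k\le(\ln k)/2$.

(c) For each set $S'$ of size $u+1$, the events $A(S'\setminus\{i\},i)$ with $i\in S'$ are pairwise disjoint. To see this, consider an auxiliary opponent that plays the earlier phases unchanged; its rules there do not refer to column $j$. In phase $j$, it excludes the heavy members of $S'$, and it stops at the first start of a run at which at least $u$ of them are heavy. On $A(S'\setminus\{i\},i)$, the play against this opponent agrees with the play that defines the event, up to the stop. At that moment, $i$ is the only member of $S'$ that is not heavy. The auxiliary play does not depend on $i$, so it determines $i$.

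A uniform pair $(S,i)$ corresponds to a uniform set $S'=S\cup\{i\}$ with a uniform member $i$. By (c),

$$\operatorname{avg}_{S,i}P_{S\cup\{i\}}(A(S,i))\le\frac1{u+1}\le\frac{32}k.$$

By (a), (b), and Jensen's inequality, $\Pr(E)\le2(32/\sqrt k)^{1/2}\le1/2$. □

**Proof of Theorem 7.** Let $J=1+\lfloor\log_{10^4}h\rfloor$, which is $\Theta(\ln(2h))$. Suppose first that $T\ge kJ$. Put $\tau=k\lfloor T/(kJ)\rfloor$, so that $T/2\le J\tau\le T$. Let $\Lambda=d$ for the first opponent and $\Lambda=\ln k$ for the second, and put

$$\delta=\min\Big\{\frac1{10},\sqrt{\frac{k\Lambda}{600\tau}}\Big\}.$$

After the $J$ phases, let the opponent play an optimal policy for the true dice. The remaining runs then contribute nonnegative regret. By Propositions 4–6, the regret of every learner, averaged over the columns, is at least

$$\frac\delta{16}\Big(\frac18-\frac1{25}\Big)J\tau\ \ge\ \frac{\delta T}{400}\ \ge\ \frac1{400}\min\Big\{\frac T{10},\sqrt{\frac{k\Lambda JT}{600}}\Big\}.\tag{3}$$

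Some choice of the columns attains at least this average. We use the second opponent if $k\ge2^{18}$ and $\ln k>d$, and the first otherwise. In either case, $\Lambda=\Omega(d+\ln k)$.

Now suppose that $T<kJ$. Use the first opponent with only $k'=\min\{k,T\}$ dice and $J'=\lfloor T/k'\rfloor\le J$ depths. Since $T/2\le k'J'\le T$, the bound (3) is $\Omega(T)$. □

**Proof of Proposition 8.** All expectations are under $\theta$. To a draw of die $i$ with outcome $x$, assign the factor $\rho=\sqrt{\theta'_i(x)/\theta_i(x)}$. The probabilities of the players' actions cancel in the likelihood ratio. So the total variation distance is $\mathbf E(1-\prod\rho^2)_+$, where the product ranges over the draws of the run. Conditionally on the past, a draw of die $i$ satisfies

$$\mathbf E(1-\rho^2)_+\le H_i,\qquad\mathbf E(\rho-1)=-H_i^2/2,\qquad\mathbf E(\rho-1)^2\le H_i^2.$$

For $a,b\ge0$, we have $(1-ab)_+\le(1-a)_++(1-b)_+$. We may therefore split off all draws of dice in $I$, at a total expected cost of at most $\sum_{i\in I}\bar c_iH_i$.

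Let $Z$ be the product of the remaining factors $\rho$, and put $K=\sum_{i\notin I}\bar c_iH_i^2$. Let $Z'$ be the final value of their running product, stopped as soon as it exceeds $2$. Then

$$(1-Z^2)_+\le2|Z'-1|.$$

Indeed, the right side exceeds $1$ if the product was stopped, and $Z'=Z$ otherwise.

Before the stop, a draw of die $i$ changes the running product by an increment whose conditional mean is at most $H_i^2$ in absolute value. Its conditional second moment is at most $4H_i^2$. Decomposing $Z'-1$ into its drift and a martingale gives $\mathbf E|Z'-1|\le K+2\sqrt K$. Hence

$$\mathbf E(1-Z^2)_+\le\min\{1,2K+4\sqrt K\}\le6\sqrt K.\qquad\square$$

**Proof of Theorem 9.** Put $L=1+\log_2(h+2)$, which is $\Theta(\ln(2h))$. We show that the regret is at most $q+O(\sqrt{\beta kLT})$. Since the regret is at most $T$, we may assume that $T\ge kL$.

*One run.* Condition on the earlier runs, the current tree, and the current policies $\mu,\nu$. Let $c_i$ be the number of draws of die $i$ in the run, and put

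$$g_i=\mathbf E\min\{1,c_i/2^{s_i}\},\qquad X_i=X_{is_i}(\theta_i),\qquad X'_i=X_{is_i}(\theta'_i).$$

Let $p_{\rm new}$ be the probability that the run reveals a new reward constant. Let $V^+$ denote expected payoffs in the tree of step 2. By steps 2–4,

$$v(\theta)\le v^+(\theta)\le V^+_{\theta'}(\mu,\nu)+\sum_i\lambda_i(X_i-X'_i).\tag{4}$$

Cut this tree wherever some die $i$ would be drawn for the $(2^{s_i}+1)$-th time in the run, and give the new leaves payoff $1$. This cannot decrease the expected payoff under $\theta'$. Under $\theta$, a new leaf is reached with probability at most $\sum_ig_i$. Thus

$$V^+_{\theta'}(\mu,\nu)\le V_\theta(\mu,\nu)+p_{\rm new}+\sum_ig_i+\Delta,\tag{5}$$

where $\Delta$ is the total variation distance between the leaf distributions under $\theta$ and $\theta'$ in the cut tree. In that tree, $\bar c_i\le2^{s_i}g_i$.

By the triangle inequality,

$$2^{s_i}H(\theta_i,\theta'_i)^2\le4\beta_{s_i}+2(X_i+X'_i).$$

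Call a die low or high according to its current level. Let $I$ be the set of low dice with $X_i+X'_i\le\beta_{s_i}$. The right side above is at most $6\beta_{s_i}$ for $i\in I$. It is at most $6(X_i+X'_i)$ for the other low dice, and at most $4\beta+6(X_i+X'_i)$ for the high dice. Proposition 8 gives

$$\Delta\le\sum_{i\text{ low}}g_i\sqrt{6\beta_{s_i}2^{s_i}}+12\Big(\beta\sum_{i\text{ high}}g_i\Big)^{1/2}+15\sum_i\sqrt{g_i(X_i+X'_i)}.$$

Next,

$$15\sqrt{g_i(X_i+X'_i)}\le\lambda_i(X_i+X'_i)+57g_i/\lambda_i.$$

On combining these inequalities with (4) and (5), the terms $X'_i$ cancel. The regret of the run is thus at most $p_{\rm new}$ plus an absolute constant times

$$\sum_{i\text{ high}}g_i\;+\;\Big(\beta\sum_{i\text{ high}}g_i\Big)^{1/2}+\;\sum_{i\text{ low}}g_i\sqrt{\beta_{s_i}2^{s_i}}\;+\;\sum_i\frac{g_i}{\lambda_i}\;+\;\sum_i\lambda_iX_i.\tag{6}$$

*Counting levels.* Let $t_{is}$ be the number of runs that start with die $i$ at level $s$. Call $(i,s)$ *visited* if $t_{is}>0$. Then $\sum_{i,s}t_{is}=kT$, and every visited pair satisfies $2^s\le hT$.

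Among the runs counted by $t_{is}$, all but the last together draw die $i$ fewer than $2^s$ times. Hence

$$\sum_{\text{runs counted by }t_{is}}\min\{1,c_i/2^s\}\le2.\tag{7}$$

Let $N_i$ be the number of draws of die $i$ before run $T$. This die visits at most $1+\log_2(1+k(N_i+1)/T)$ high levels. Since $\sum_i(N_i+1)\le(h+1)T$, concavity shows that at most $kL$ high pairs are visited.

On the low levels, the weights $w_s>1$ form a geometric sequence with ratio $2$. In particular, $\sum_{s\text{ low}}1/w_s\le2$.

*Summing over the runs.* The terms $p_{\rm new}$ have expected sum at most $q$. In a term that is linear in $g_i$, with a coefficient fixed before the run, we may replace $g_i$ by $\min\{1,c_i/2^{s_i}\}$ without changing the expectation. We now bound the expected sums of the five terms in (6).

By (7), the first term contributes at most $2kL\le2\sqrt{kLT}$. By the Cauchy–Schwarz and Jensen inequalities, the second contributes at most $\sqrt{2\beta kLT}$.

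By (7), the third term contributes at most

$$2k\sum_{s\text{ low}}\sqrt{\beta_s2^s}=2\sqrt{kT}\sum_{s\text{ low}}\sqrt{\frac{\beta+12\ln w_s}{w_s}}=O(\sqrt{\beta kT}).$$

For the fourth term, we use $\alpha_i\le t_{is_i}$, (7), and the Cauchy–Schwarz inequality. Its contribution is at most the expectation of

$$2\sum_{(i,s)\text{ visited}}\frac{\sqrt{t_{is}/k}}{w_s}\le2\sqrt T\Big(\sum_{(i,s)\text{ visited}}w_s^{-2}\Big)^{1/2}\le2\sqrt{k(L+2)T}.$$

For the fifth term, put $D_{is}=2^sH(\theta_i,\hat\theta_{is})^2$. This variable is defined on tape $i$, whether or not $(i,s)$ is visited. For $s\ge1$, we have $2^s\le2(2^s-1)$, so (1) with $\gamma=1/2$ gives $\mathbf E\,e^{D_{is}/4}\le2^{d-1}$. This also holds for $s=0$, since $D_{i0}\le2$. By Markov's inequality, for all $x\ge0$,

$$\Pr(X_{is}(\theta_i)>x)\le\tfrac12(kw_s)^{-3}e^{-x/4}.$$

Integration gives $\mathbf E\,X_{is}(\theta_i)^2\le16(kw_s)^{-3}$.

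Since $\sum_{\alpha=1}^t\alpha^{-1/2}\le2\sqrt t$, the sum of the fifth term over all runs is at most

$$2\sqrt k\sum_{i,s}w_s\sqrt{t_{is}}\,X_{is}(\theta_i)\le2k\sqrt T\Big(\sum_i\sum_{s:\,2^s\le hT}w_s^2X_{is}(\theta_i)^2\Big)^{1/2}.$$

There are at most $1+\log_2(kh)$ high levels with $2^s\le hT$. By Jensen's inequality, the expectation is at most

$$8\sqrt T\Big(\sum_{s:\,2^s\le hT}\frac1{w_s}\Big)^{1/2}\le8\sqrt{T(3+\log_2(kh))}=O(\sqrt{kLT}).$$

All five contributions are $O(\sqrt{\beta kLT})$. The argument never uses that the tree is the same in different runs. □

**Proof of Theorem 10.** The upper bound follows from Theorem 9 and the trivial bound $T$. For the lower bound, Theorem 7 suffices if $q\le1$.

For $q\ge2$, consider in addition a single choice among $q$ actions with unknown rewards. Let a uniformly random action have reward $1$, and let the others have reward $0$. Every learner finds this action within $t$ runs with probability at most $t/q$. Its regret is therefore at least $\frac12\min\{T,\lfloor q/2\rfloor\}$. The larger of this bound and that of Theorem 7 has the stated order. □

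**Proof of Corollary 11.** Put $b=\lfloor h/2\rfloor$. Apply Theorem 7 with $k-1$ dice and $h-b$ draws. The resulting bound has the required order, and it is at least $c\sqrt T$.

Round every payoff down to a multiple of $2^{-b}$. This changes the regret by at most $T2^{-b}$, which is at most $c\sqrt T/2$ for a sufficiently large $c_0$.

Now let die $k$ be a fair coin. Replace each leaf of rounded payoff $p$ by $b$ draws of this coin. Give payoff $1$ to exactly $p2^b$ of the resulting sequences, and payoff $0$ to all others. Expected payoffs are unchanged. The additional draws do not help the learner, who could have simulated them. □

## References

[1] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 66(10):6297–6302, 2020.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *Proceedings COLT-2009*.

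[3] D. Beck and G. Lakemeyer. Reinforcement learning for Golog programs with first-order state-abstraction. *Logic Journal of the IGPL*, 20(5), 2012.

[4] C. Boutilier, R. Reiter, M. Soutchanski, and S. Thrun. Decision-theoretic, high-level agent programming in the situation calculus. In *Proceedings AAAI-2000*, pp. 355–362.

[5] R. I. Brafman and M. Tennenholtz. R-MAX: A general polynomial time algorithm for near-optimal reinforcement learning. *J. Mach. Learn. Res.*, 3:213–231, 2002.

[6] Z. Chen, D. Zhou, and Q. Gu. Almost optimal algorithms for two-player zero-sum linear mixture Markov games. In *Proceedings ALT-2022*.

[7] U. Feige and J. Kilian. Making games short. In *Proceedings STOC-1997*.

[8] A. Finzi and T. Lukasiewicz. Adaptive game-theoretic agent programming in Golog. INFSYS Research Report 1843-08-07, TU Wien, 2008.

[9] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

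[10] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *Proceedings APPROX-RANDOM-2009*.

[11] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In *Proceedings ICML-2012*.

[12] P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Autom. Control*, 27(1):137–146, 1982.

[13] Y. Li, R. Wang, and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. In *Proceedings FOCS-2021*. arXiv:2111.00633.

[14] Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *Proceedings COLT-2019*.

[15] J. Liu, H. Luo, L. J. Ratliff, and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

[16] Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. In *Proceedings ICML-2021*. arXiv:2010.15020.

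[17] G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

[18] Z. Zhang, X. Ji, and S. S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. In *Proceedings COLT-2022*.

[19] D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. In *Proceedings NeurIPS-2022*. arXiv:2205.11507.

[20] Horizon-free tabular reinforcement learning is harder than contextual bandits. Preprint, arXiv:2612.21737, 2026.
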